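\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\qquad$\Box$\par\medskip}

\begin{document}

\begin{center}
{\LARGE A short proof of the formulas for the extremal ranks and\\[3pt]
inertias of a quadratic matrix-valued function}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small {\bf Abstract.}\
This paper gives an elementary, self-contained proof of Tian's formulas for the
maximal and minimal ranks and inertias of $\phi(X)=(AXB+C)M(AXB+C)^{*}+D$, where
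$M$ and $D$ are Hermitian. The matrices $\phi(X)$ represent the restrictions of
one Hermitian form to a family of subspaces, and all the extrema can be read from
a single basis. The maxima come from perturbing some of the basis vectors, and
the minima from replacing some basis vectors $x$ by neutral vectors $x\pm y$.
No linearization, generalized inverse or simultaneous matrix decomposition is
needed. The extremal formulas for linear functions, on which the original proof
rests, follow as a special case.}

\section{Introduction}

Many Hermitian matrix equations and inequalities of degree at most two are
statements about the matrix-valued function
\begin{equation}
\phi(X)=(\,AXB+C\,)M(\,AXB+C\,)^{*}+D, \qquad X\in\CC^{p\times m},
\label{phi}
\end{equation}
with fixed coefficients $A\in\CC^{n\times p}$, $B\in\CC^{m\times q}$,
$C\in\CC^{n\times q}$, $D\in\CC_{\rm H}^{n}$ and $M\in\CC_{\rm H}^{q}$.
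Whether $\phi(X)$ can be zero, nonsingular or semi-definite is decided by the
extremal values of its rank and inertia. Tian \cite[Theorem 4.1]{T} expressed
these values through five block matrices formed from the coefficients.

The proof in \cite{T} borders $\phi(X)$ to get a linear function of larger order,
and then quotes the corresponding extremal formulas of Liu and Tian \cite{LT} for
linear functions. The substance of the argument lies in that quoted result, whose
extremal matrices are obtained from a simultaneous decomposition of three
coefficient matrices. The linear problem was also studied by Chu, Hung and
Woerdeman \cite{CHW}, who describe the attainable inertias and construct matrices
realizing them by unitary reductions. The closely related problem of completing a
Hermitian block band matrix with prescribed inertia was treated by Cohen and
Dancis \cite{CD}.

Here we prove Tian's theorem directly from first facts about Hermitian forms.
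Several ingredients are classical. Graph subspaces are a standard tool for
Riccati equations \cite{LR}, and \cite[Section 8]{T} observes that $\phi(X)$
occurs in a congruence transform of a fixed block matrix. Lemma \ref{neutral}
below is a version of the inertia theorems for restricted forms in \cite{CC,Ma};
we include its proof. The inequalities in Lemma \ref{key} are of the type
that Dancis \cite{Da} obtained by extending Poincar\'e's inequalities.
The contribution of this paper is the way in which these bounds are attained,
especially the lower ones. It combines the Steinitz exchange argument with the
familiar construction of a neutral vector from a positive and a negative one.

The following notation is used throughout.
\begin{enumerate}
\item[] $\CC^{m\times n}$ and $\CC_{\rm H}^{m}$ are the sets of complex
$m\times n$ matrices and of Hermitian matrices of order $m$.

\item[] $A^{*}$, $r(A)$, ${\mathscr R}(A)$ and ${\mathscr N}(A)$ are the conjugate
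transpose, rank, range and null space of $A$. For Hermitian $A$, the numbers
$i_{+}(A)$ and $i_{-}(A)$ count its positive and negative eigenvalues.

\item[] $V$ is a finite-dimensional complex space with a Hermitian form $h$, linear
in the second argument and possibly degenerate. Orthogonality always refers to
$h$, and $R=V^{\perp}$ is the radical.

\item[] For a subspace $S\subseteq V$, $i_{\pm}(S)$ and $r(S)$ are the inertia and
rank of the Gram matrix of $h$ in a basis of $S$, and $\codim S=\dim V-\dim S$.

\item[] A vector $x$ is positive, negative or neutral according as $h(x,x)$ is
positive, negative or zero. A subspace $Z$ is neutral if $Z\subseteq Z^{\perp}$.
\end{enumerate}

\section{Problem formulation}

Put $P=D+CMC^{*}$, $Q=CMB^{*}$ and $G=BMB^{*}$, and define
\begin{equation}
N_0=[\,P,\,Q,\,A\,],\ \
N_1=\begin{bmatrix}P&A\\A^{*}&0\end{bmatrix},\ \
N_2=\begin{bmatrix}P&Q&A\\A^{*}&0&0\end{bmatrix},\ \
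N_3=\begin{bmatrix}P&Q\\Q^{*}&G\end{bmatrix},\ \
N_4=\begin{bmatrix}P&Q&A\\Q^{*}&G&0\end{bmatrix}.
\label{N}
\end{equation}
Expanding (\ref{phi}) gives $\phi(X)=[\,I_n,\,AX\,]\,N_3\,[\,I_n,\,AX\,]^{*}$.
We therefore take
\begin{equation}
V=\CC^{n}\oplus\CC^{m},\qquad h(x,y)=x^{*}N_3y,\qquad
K={\mathscr N}(A^{*})\oplus 0,\qquad U={\mathscr N}(A^{*})\oplus\CC^{m}.
\label{data}
\end{equation}
Then $\phi(X)$ is a Gram matrix of the subspace
$L_X=\{(u,\,X^{*}A^{*}u):u\in\CC^{n}\}$, and $L=L_X$ satisfies
\begin{equation}
L\cap U=K,\qquad L+U=V.
\label{adm}
\end{equation}
Conversely, any $L$ satisfying (\ref{adm}) is a complement of $0\oplus\CC^{m}$
containing $K$. It is thus the graph of a linear map $\CC^{n}\to\CC^{m}$ that
vanishes on ${\mathscr N}(A^{*})$. Such a map factors as $X^{*}A^{*}$, so $L=L_X$.
Hence it suffices to solve the following problem.

\begin{problem}\label{prob}
{\rm Given subspaces $K\subseteq U\subseteq V$, call a subspace $L$
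{\em admissible} if it satisfies (\ref{adm}). Find the extremal values of $r(L)$
and $i_{\pm}(L)$ over all admissible $L$.}
\end{problem}

Note that $L$ is admissible exactly when it is spanned by $K$ and a basis of $V$
modulo $U$.

\section{Preliminary results}

We use the following textbook facts. Every subspace has an orthogonal basis,
inertia is additive over orthogonal direct sums, and $T=S\oplus(T\cap S^{\perp})$
whenever $S\subseteq T$ and $h$ is nondegenerate on $S$. Since $i_{\pm}(S)$ is the
largest dimension of a subspace of $S$ on which $\pm h$ is positive definite,
\begin{equation}
i_{\pm}(S)\leqslant i_{\pm}(T)\leqslant i_{\pm}(S)+\dim T/S
\qquad\mbox{for } S\subseteq T.
\label{mono}
\end{equation}
Since $h$ induces a nondegenerate form on $V/R$,
\begin{equation}
\codim S^{\perp}=\dim\,(S+R)/R,\qquad S^{\perp\perp}=S+R.
\label{perp}
\end{equation}

\begin{lemma}\label{neutral}
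Let $L$ be a subspace of $V$.
\begin{enumerate}
\item[{\rm (a)}] If $Z\subseteq L$ is neutral, then
$i_{\pm}(L)=i_{\pm}(L\cap Z^{\perp})+\dim L/(L\cap Z^{\perp})$.

\item[{\rm (b)}] If $K\subseteq L$ is any subspace and $E=K+K^{\perp}$, then
$\dim E=r(K)+\dim K^{\perp}$ and
\begin{equation}
i_{\pm}(L)=i_{\pm}(L\cap E)+\dim L/(L\cap E).
\label{red}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $L_0=L\cap Z^{\perp}\supseteq Z$, write $L=L_0\oplus Y$, and let
$y_1,\ldots,y_k$ be a basis of $Y$. No nonzero vector of $Y$ is orthogonal to $Z$,
so the functionals $h(y_i,\cdot)$ are independent on $Z$. Choose
$z_1,\ldots,z_k\in Z$ with $h(y_i,z_j)=\delta_{ij}$, and let $Z_1$ be their span.
Then $L_0=Z_1\oplus T$, where $T=L_0\cap Y^{\perp}$ is orthogonal to both $Z_1$
and $Y$. Hence $i_{\pm}(L_0)=i_{\pm}(T)$ and
$i_{\pm}(L)=i_{\pm}(T)+i_{\pm}(Z_1\oplus Y)$. The Gram matrix
$\left[\begin{smallmatrix}0&I_k\\I_k&*\end{smallmatrix}\right]$ of $Z_1\oplus Y$
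has rank $2k$, while $i_{\pm}(Z_1\oplus Y)\leqslant k$ by (\ref{mono}). So both
numbers equal $k$.

(b) The subspace $Z=K\cap K^{\perp}$ is neutral. Write $K=Z\oplus K_1$. Then $K_1$
is nondegenerate, has dimension $r(K)$ and lies in $Z^{\perp}$. Therefore
$Z^{\perp}=K_1\oplus(Z^{\perp}\cap K_1^{\perp})=K_1\oplus K^{\perp}=E$,
and (a) applies.
\end{proof}

The next lemma solves Problem \ref{prob}.

\begin{lemma}\label{key}
Let $K\subseteq U\subseteq V$ and $E=K+K^{\perp}$, and put
$$
b=\codim E,\qquad c=\codim(U+E),\qquad d=\codim U,\qquad e=\dim\,(U+R)/(K+R).
$$
Every admissible $L$ satisfies
\begin{align}
r(L)&\leqslant\min\{\,r(K)+d+b,\ \ r(K)+2d,\ \ r(V)\,\},
\label{rk}\\
i_{\pm}(L)&\leqslant\min\{\,i_{\pm}(K)+d,\ \ i_{\pm}(V)\,\},
\label{up}\\
i_{\pm}(L)&\geqslant\max\{\,i_{\pm}(K)+c,\ \ i_{\pm}(V)-e\,\}.
\label{low}
\end{align}
Each bound is attained by an admissible subspace, and a single admissible subspace
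attains {\rm (\ref{low})} for both signs.
\end{lemma}

\begin{proof}
{\em Step 1: the inequalities.}
Since $\dim L/K=d$, (\ref{mono}) gives (\ref{up}). Adding over the two signs gives
the last two bounds in (\ref{rk}). Let $k=\dim L/(L\cap E)$. Then $k\leqslant b$,
and $k\geqslant c$ because $L/(L\cap E)$ maps onto $V/(U+E)$. The space
$L\cap E=K+(L\cap K^{\perp})$ is the orthogonal direct sum of $K$ and a subspace of
dimension $d-k$. So (\ref{red}) gives
$$
i_{\pm}(L)\geqslant i_{\pm}(K)+c,\qquad
r(L)\leqslant r(K)+(d-k)+2k\leqslant r(K)+d+b.
$$
Finally, $(U+R)/(K+R)$ maps onto $V/(L+R)$, so
$i_{\pm}(L)=i_{\pm}(L+R)\geqslant i_{\pm}(V)-e$ by (\ref{mono}).

\smallskip
{\em Step 2: a basis.}
We build a basis $\cB$ of $V$ modulo $K$ along the chain
$K\subseteq K+R\subseteq E\subseteq V$. Let $\cB_0\subseteq R$ be a basis of $K+R$
modulo $K$. Next choose, inside $K^{\perp}$, a complement of $K+R$ in $E$, and take
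an orthogonal basis of it. None of its members is neutral, for such a member would
be orthogonal to $E$ and so would lie in $K^{\perp\perp}=K+R$. Scale these vectors
so that $h(x,x)=\pm1$, and sort them by sign into $\cB_{+}$ and $\cB_{-}$. Lastly,
let $\cB_2$ be any basis of $V$ modulo $E$, so that $|\cB_2|=b$.

Suppose that a family ${\cal F}$ is independent modulo $K$ and consists of $k$
members of $\cB_2$ together with pairwise orthogonal vectors of $K^{\perp}$, of
which $a_{+}$ are positive and $a_{-}$ are negative. The intersection of
$K+\spn{\cal F}$ with $E$ is spanned by $K$ and the latter vectors. By (\ref{red}),
\begin{equation}
i_{\pm}(K+\spn{\cal F})=i_{\pm}(K)+a_{\pm}+k;
\qquad\mbox{in particular,}\quad i_{\pm}(V)=i_{\pm}(K)+|\cB_{\pm}|+b.
\label{count}
\end{equation}

{\em Step 3: the maxima.}
List $\cB$ in the order $\cB_2,\cB_{+},\cB_{-},\cB_0$, and let $v_1,\ldots,v_d$ be
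its first $d$ members. By (\ref{count}), the subspace $K+\spn\{v_j\}$ attains
(\ref{up}) for $i_{+}$. Its rank is $r(K)+2d$ if $d\leqslant b$, is $r(K)+d+b$ if
$b<d\leqslant|\cB\setminus\cB_0|$, and is $r(V)$ otherwise.

This subspace need not be admissible, so we perturb it. Let $u_1,\ldots,u_d$ be a
basis of $V$ modulo $U$. Relative to that basis, the determinant of the vectors
$v_j+tu_j$ modulo $U$ is a monic polynomial in $t$. Hence
$K+\spn\{v_j+tu_j\}$ is admissible for all small $t>0$. The nonzero eigenvalues of
the Gram matrix at $t=0$ keep their signs for small $t$, so neither $i_{+}$ nor
$i_{-}$ decreases. By Step 1, this admissible subspace attains (\ref{rk}), and it
attains (\ref{up}) for $i_{+}$. For $i_{-}$, interchange $\cB_{+}$ and $\cB_{-}$.

\smallskip
{\em Step 4: the minima.}
Go through $\cB$ in the reverse order $\cB_0,\cB_{-},\cB_{+},\cB_2$.
{\em Discard} a vector if it lies in the span of $U$ and the preceding vectors, and
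{\em keep} it otherwise. The kept vectors form a basis of $V$ modulo $U$. Let
$e_{+},e_{-},e_2$ be the numbers of vectors discarded from $\cB_{+},\cB_{-},\cB_2$.
Exactly $\codim(U+E)$ members of $\cB_2$ are kept. Of the $\codim(K+R)$ members of
$\cB\setminus\cB_0$, exactly $\codim(U+R)$ are kept. Thus
\begin{equation}
b-e_2=c,\qquad e_{+}+e_{-}+e_2=e.
\label{disc}
\end{equation}

Within $\cB_{+}\cup\cB_{-}$, form as many disjoint pairs $(x,y)$ as possible in
which $x$ is kept, $y$ is discarded, and the two have opposite signs. Taking the
pairs one at a time, replace $x$ by $x+y$ or by $x-y$. Since $x$ is the mean of
these two vectors, at least one of them lies outside the hyperplane spanned by $U$
and the other $d-1$ current vectors. We choose such a one, and so retain a basis of
$V$ modulo $U$. Let $L$ be the admissible subspace spanned by $K$ and the final
basis.

The new vectors $x\pm y$ are neutral and lie in $K^{\perp}$. As the pairs are
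disjoint, the members of the final basis outside $\cB_2$ are still pairwise
orthogonal. By (\ref{count}),
$$
i_{\pm}(L)=i_{\pm}(K)+a_{\pm}+c,
$$
where $a_{\pm}$ is the number of kept but unpaired vectors of $\cB_{\pm}$.
If $a_{+}=0$, then $i_{+}(L)=i_{+}(K)+c$. If $a_{+}>0$, then all $e_{-}$ discarded
negative vectors have been paired, so $a_{+}=|\cB_{+}|-e_{+}-e_{-}$. In this case
(\ref{count}) and (\ref{disc}) give
$$
i_{+}(L)=i_{+}(K)+(\,|\cB_{+}|-e_{+}-e_{-})+(b-e_2)=i_{+}(V)-e.
$$
Either way $i_{+}(L)$ equals one of its two lower bounds, which must then be the
larger one. The same argument with the signs reversed applies to $i_{-}(L)$, for
the same $L$.
\end{proof}

\section{Main results}

It remains to express the numbers in Lemma \ref{key} through the matrices
(\ref{N}).

\begin{theorem}[Tian \cite{T}]\label{main}
For arbitrary coefficients in {\rm (\ref{phi})}, and with $N_0,\ldots,N_4$ defined
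by {\rm (\ref{N})},
\begin{align}
\max_{X\in\CC^{p\times m}}r[\phi(X)]
&=\min\{\,r(N_0),\ \ r(N_1),\ \ r(N_3)\,\},
\label{m1}\\
\min_{X\in\CC^{p\times m}}r[\phi(X)]
&=2r(N_0)+\max\{\,s_1,\ \ s_2,\ \ s_3,\ \ s_4\,\},
\label{m2}\\
\max_{X\in\CC^{p\times m}}i_{\pm}[\phi(X)]
&=\min\{\,i_{\pm}(N_1),\ \ i_{\pm}(N_3)\,\},
\label{m3}\\
\min_{X\in\CC^{p\times m}}i_{\pm}[\phi(X)]
&=r(N_0)+\max\{\,i_{\pm}(N_1)-r(N_2),\ \ i_{\pm}(N_3)-r(N_4)\,\},
\label{m4}
\end{align}
where
\begin{align*}
s_1&=r(N_1)-2r(N_2), & s_3&=i_{+}(N_1)+i_{-}(N_3)-r(N_2)-r(N_4),\\
s_2&=r(N_3)-2r(N_4), & s_4&=i_{-}(N_1)+i_{+}(N_3)-r(N_2)-r(N_4).
\end{align*}
\end{theorem}

\begin{proof}
Take $V,h,K,U$ as in (\ref{data}), so that $d=r(A)$. For the form with matrix $N_1$
on $\CC^{n}\oplus\CC^{p}$, the subspace $0\oplus\CC^{p}$ is neutral. Its orthogonal
space is ${\mathscr N}(A^{*})\oplus\CC^{p}$, of codimension $d$, and there the
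value of the form at $(u,z)$ is $u^{*}Pu$. Lemma \ref{neutral}(a) and the
definition of $h$ give
\begin{equation}
i_{\pm}(N_1)=i_{\pm}(K)+d,\qquad i_{\pm}(N_3)=i_{\pm}(V).
\label{d1}
\end{equation}

A vector $v\in V$ lies in $K^{\perp}$ exactly when
$[\,P,\,Q\,]v\in{\mathscr R}(A)$, and in $U^{\perp}$ exactly when in addition
$[\,Q^{*},\,G\,]v=0$. So the projection $V\oplus\CC^{p}\to V$ maps the null spaces
of $N_0$, $N_2$ and $N_4$ onto $K^{\perp}$, $K^{\perp}\cap U$ and $U^{\perp}$,
respectively. In each case its kernel is $0\oplus{\mathscr N}(A)$, of dimension
$p-d$. Hence
$$
r(N_0)=d+\codim K^{\perp},\qquad
r(N_2)=d+\codim(K^{\perp}\cap U),\qquad
r(N_4)=d+\codim U^{\perp}.
$$
Using in turn Lemma \ref{neutral}(b), the isomorphism
$K^{\perp}/(K^{\perp}\cap U)\cong(U+E)/U$, and (\ref{perp}), we get
\begin{equation}
r(N_0)=r(K)+d+b,\qquad r(N_2)-r(N_0)=d-c,\qquad r(N_4)-r(N_0)=e.
\label{d2}
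\end{equation}
By Section 2, the inertias of the matrices $\phi(X)$ are exactly those of the
admissible subspaces. Substituting (\ref{d1}) and (\ref{d2}) into the sharp bounds
(\ref{rk}), (\ref{up}) and (\ref{low}) therefore yields (\ref{m1}), (\ref{m3}) and
(\ref{m4}). Since one $X$ attains (\ref{m4}) for both signs, the minimal rank is
the sum of these two minima. The sum of the two maxima in (\ref{m4}) is the largest
of the four sums with one term from each. These four sums are $s_1,\ldots,s_4$,
which proves (\ref{m2}).
\end{proof}

The linear result quoted in \cite[Lemma 3.6]{T} is now a consequence.

\begin{corollary}[Liu and Tian \cite{LT}]
Let $P\in\CC_{\rm H}^{n}$, $A\in\CC^{n\times p}$ and $Q\in\CC^{n\times m}$. The
extremal ranks and inertias of $P+AXQ^{*}+QX^{*}A^{*}$ over $X\in\CC^{p\times m}$
are given by {\rm (\ref{m1})--(\ref{m4})}, with $G=0$ in {\rm (\ref{N})}.
\end{corollary}

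\begin{proof}
In (\ref{phi}), take $B=[\,0,\,I_m\,]$, $C=[\,I_n,\,0\,]$, $D=0$ and
$M=\left[\begin{smallmatrix}P&Q\\Q^{*}&0\end{smallmatrix}\right]$.
\end{proof}

\section{Concluding remarks}

The proof is short because the basis $\cB$ is adapted only to $h$ and $K$. The
subspace $U$ is never brought to a normal form together with them. It enters the
constructions only through linear independence modulo $U$, which a small
perturbation or a choice of sign always secures. We close with three comments.

\begin{enumerate}
\item[{\rm (i)}] The four terms in (\ref{m2}) do not call for four constructions.
They are the possible outcomes of the single pairing in Step 4 of Lemma \ref{key},
according to which of $a_{+}$ and $a_{-}$ vanish.

\item[{\rm (ii)}] Every step is valid for real symmetric forms. For real
coefficients, all the extrema in Theorem \ref{main} are therefore attained by real
matrices $X$.

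\item[{\rm (iii)}] Like \cite[Theorem 4.1]{T}, this paper concerns extremal values.
It does not reprove the descriptions of all attainable inertias in \cite{CHW,CD},
and it does not address numerical reliability, which is one of the aims of
\cite{CHW}.
\end{enumerate}

\end{document}
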